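\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{microtype,hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\EJ}{\mathbf E_J}
\newcommand{\EG}{\mathbf E_\Gamma}
\newcommand{\Gn}{\mathcal G_n}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\ent}{\mathsf s}
\newcommand{\ii}{\mathrm i}
\newcommand{\1}[1]{\bm 1_{\{#1\}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title[REM universality under sparse parity constraints]{REM universality and a frozen glass phase\\ for linear random energy under sparse parity constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

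\begin{abstract}
We consider the energy $\sum_{i\le n}h_i\sigma_i$ on the Ising configurations that satisfy a random regular system of parity constraints with random signs. Each constraint involves $k$ spins and each spin lies in $d$ constraints. The degrees are large but fixed, $d$ is odd, and $d/k$ stays away from $0$ and $1$. The fields are i.i.d., bounded and nonzero. We prove that the free energy is given by the Bethe formula until the Bethe entropy vanishes, at an inverse temperature $\tl$, and that the system freezes there. If the law of the fields has a component with density bounded below on an interval, then the extreme energy levels, after an explicit centering, converge to a Poisson point process with intensity $e^{-\tl x}dx$. In this case the maximum has Gumbel fluctuations, and for $\beta>\tl$ the Gibbs weights of single configurations converge to the Poisson--Dirichlet law $\mathrm{PD}(\tl/\beta,0)$. The statistics of the Random Energy Model, obtained by Concetti and Franchini through an independent thinning of all $2^n$ configurations, are thus produced by $O(n)$ local interactions. For large degrees and symmetric bounded fields, this proves the frozen glass phase predicted by Montanari for Gallager codes.
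\end{abstract}
\maketitle

\section*{Introduction}

A disordered system displays REM universality when its recentered energy levels have the Poisson statistics of Derrida's Random Energy Model (REM) \cite{Derrida}, in which the levels are independent. Borgs, Chayes, Mertens and Nair \cite{BCMN} and Bovier and Kurkova \cite{BK} proved this in exponentially narrow windows inside the spectrum. For the extreme levels, which govern the low-temperature phase, it was proved by Ben Arous, Gayrard and Kuptsov \cite{BGK} on a random sample of subexponential size, and by Arguin and Kistler \cite{AK} for a linear Hamiltonian with an added REM term. Concetti and Franchini \cite{CF1,CF2} recently treated the linear Hamiltonian on a random sample of exponential size. They obtained Poisson levels, Poisson--Dirichlet weights and a freezing transition.

In these results on extreme levels, each configuration carries an independent random variable of its own. Indeed, an independent thinning is a REM term with values $0$ and $-\infty$, and the Poisson property is inherited from it. The interest of the REM for spin glasses, however, lies in the belief that interactions generate its statistics by themselves, as in a one-step replica-symmetry-breaking ($1$RSB) Ruelle cascade \cite{Ruelle}.

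Here we prove that they do, for the linear Hamiltonian thinned by $O(n)$ parity constraints of bounded size. The retained set is then a coset of a Gallager code \cite{Gallager}, that is, the solution set of a random regular XORSAT formula.

Montanari \cite{Montanari} studied Gallager codes in a random field in 2001. He found that they reduce to an independently sampled model when the degrees diverge. At finite degree he predicted, by the replica method, a completely frozen glass phase of REM type. The rigorous results known to us concern other regimes: the Nishimori line \cite{GMU}, weak fields \cite{MV}, and diverging degrees \cite{MY}. In related models, Subag and Zeitouni \cite{SZ} proved a Poisson limit for the extreme critical values of the fully connected spherical $p$-spin model, and Nam, Sly and Sohn \cite{NSS} proved condensation on a bounded number of clusters in regular NAE-SAT. We know of no earlier proof of REM statistics for the extreme levels of a spin system of bounded degree.

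To define the model, fix integers $d<k$, put $\alpha:=d/k$, and let $n\to\infty$ through the values for which $m:=\alpha n$ is an integer. Give $d$ sockets to each of $n$ spins and $k$ sockets to each of $m$ constraints. A uniform matching of the two sets of sockets defines a bipartite multigraph $\Gamma$. For a set $S$ of constraints, let $\partial S$ be the set of spins joined to $S$ by an odd number of edges, and let $\partial a:=\partial\{a\}$. We write $\sigma_V:=\prod_{i\in V}\sigma_i$, and similarly $J_S$. Let $J_1,\dots,J_m$ be independent uniform signs, let $h_1,\dots,h_n$ be i.i.d., and take $\Gamma,J,h$ independent. Set
\begin{equation}
H_n(\sigma):=\sum_{i=1}^n h_i\sigma_i,
\qquad
\Gn:=\bigl\{\sigma\in\{-1,1\}^n:\ \sigma_{\partial a}=J_a\text{ for all }a\le m\bigr\}.
\end{equation}
Each configuration is retained with probability $2^{-m}$, as in \cite{CF2} with unbiased spins. We list $\Gn$ as $\sigma^{(1)},\sigma^{(2)},\dots$ by decreasing energy, breaking ties lexicographically, and we put
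\[
Z_n(\beta):=\sum_{\sigma\in\Gn}e^{\beta H_n(\sigma)},\qquad G_n(\sigma):=e^{\beta H_n(\sigma)}/Z_n(\beta).
\]

\smallskip\noindent\textbf{Standing assumptions.} We have $0<|h_1|\le B$ almost surely, for some constant $B$. The degree $d$ is odd, and $\alpha\in[\alpha_0,1-\alpha_0]$ for some $\alpha_0>0$. Finally $k\ge k_0$, where $k_0$ depends only on $\alpha_0$ and on the law of $h_1$.
\smallskip

For even $d$ the set $\Gn$ would be empty whenever $\prod_aJ_a=-1$. The Poisson limit also requires that lattice laws be excluded. We use a condition that appears in \cite[Assumption~1.1]{CF1}:
\begin{equation}\label{eq:AC}
\text{the law of $h_1$ dominates a positive multiple of Lebesgue measure on some interval.}
\end{equation}

We next define the limiting quantities. Let $\ent(p):=-p\log p-(1-p)\log(1-p)$. For $r=1,2$, the function $\Sigma_r(\lambda):=\E\,\ent\bigl((1+\tanh^r(\lambda h_1))/2\bigr)$ decreases strictly from $\log2$ to $0$ on $[0,\infty)$. Define $\Lambda$ by $\Sigma_1(\Lambda)+\Sigma_2(\Lambda)=2\alpha\log2$. For $\lambda\in[0,\Lambda]$ consider the cavity equations
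\begin{equation}\label{eq:cavity}
\tanh u\overset{d}{=}J_1\prod_{j=1}^{k-1}x_j,
\qquad
x\overset{d}{=}\tanh\Bigl(\lambda h_1+\sum_{b=1}^{d-1}u_b\Bigr),
\end{equation}
where the $x_j$ and $u_b$ are copies of $x$ and $u$ and all variables are independent. They have a unique solution with $|u|\le1/d$. The local magnetization is $M_\lambda:=\tanh(\lambda h_1+\sum_{b=1}^du_b)$, and the Bethe free energy is
\begin{equation}\label{eq:Bethe}
\Phi(\lambda):=-\alpha\log2+\E\log\sum_{s=\pm1}e^{\lambda h_1s}\prod_{b=1}^d(1+s\tanh u_b)-\alpha(k-1)\,\E\log\Bigl(1+J_1\prod_{j=1}^kx_j\Bigr).
\end{equation}
We show in Lemma~\ref{lem:Bethe} that $\Phi$ is analytic and strictly convex, and that the entropy $\Phi-\lambda\Phi'$ has a unique zero $\tl\in(0,\Lambda)$. Put
\[
\tilde a:=\Phi'(\tl)=\Phi(\tl)/\tl,\qquad v:=\Phi''(\tl),\qquad q:=\E M_{\tl}^2 .
\]

Call two constraints adjacent if they share a spin, and let $D:=\lfloor n/(100k)\rfloor$. Define
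\begin{equation}\label{eq:Pn}
P_n(\lambda):=\sum_{i=1}^n\log(2\cosh\lambda h_i)-m\log2+\log\sum_{S}J_S\prod_{i\in\partial S}\tanh(\lambda h_i),
\end{equation}
where $S$ runs over the sets of constraints whose connected components have at most $D$ elements. Without this restriction the right-hand side would be $\log Z_n(\lambda)$. With it, $P_n$ is with high probability (w.h.p.) a sum of local terms, each involving at most $2\log n$ constraints, up to an error $O(1/n)$; see \eqref{eq:cluster}. The centering is
\begin{equation}\label{eq:An}
A_n:=\min_{0<\lambda\le\Lambda}\frac{P_n(\lambda)-\frac12\log(2\pi nv)}{\lambda}.
\end{equation}
It is part of our results that w.h.p.\ $A_n$ is well defined and $|\Gn|$ exceeds any fixed number. Undefined quantities may be given arbitrary values.

\begin{theorem}[REM universality]\label{thm:REM}
Under the standing assumptions and \eqref{eq:AC}, the sequence $(H_n(\sigma^{(j)})-A_n)_{j\ge1}$ converges in finite-dimensional distributions to the ranked points $(\eta_j)_{j\ge1}$ of a Poisson point process with intensity $e^{-\tl x}dx$. In particular,
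\[
\sum_{\sigma\in\Gn}\delta_{H_n(\sigma)-A_n}\xrightarrow{d}\mathbf{PPP}(e^{-\tl x}dx),
\qquad
\Pb\Bigl(\max_{\Gn}H_n\le A_n+x\Bigr)\to\exp\bigl(-e^{-\tl x}/\tl\bigr).
\]
\end{theorem}

\begin{theorem}[Gibbs weights]\label{thm:PD}
Under the same hypotheses, let $\beta>\tl$. The ranked weights $(G_n(\sigma^{(j)}))_{j\ge1}$, padded with zeros, converge in distribution in $\ell^1$ to $\mathrm{PD}(\tl/\beta,0)$. For fixed $j\ne l$, the overlap $n^{-1}\sigma^{(j)}\cdot\sigma^{(l)}$ converges to $q$ in probability. The averaged law of the overlap of two Gibbs samples converges to $(\tl/\beta)\delta_q+(1-\tl/\beta)\delta_1$.
\end{theorem}

\begin{theorem}[Freezing]\label{thm:F}
Under the standing assumptions alone, $\max_{\Gn}H_n-A_n$ is tight, and in probability
\[
\frac1n\max_{\Gn}H_n\to\tilde a,
\qquad
\frac1n\log Z_n(\beta)\to
\begin{cases}\Phi(\beta),&0<\beta\le\tl,\\ \beta\tilde a,&\beta>\tl.\end{cases}
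\]
For $0<\beta<\tl$ we have $\log Z_n(\beta)-P_n(\beta)\to0$ in probability. The constant $\tilde a$ is strictly smaller than its counterpart for the independent thinning of the same density.
\end{theorem}

The last assertion shows that the constraints differ from an independent thinning already at order $n$, although the two have the same type of statistics at order one. For $h_i\equiv1$, Theorem~\ref{thm:F} says that the minimum Hamming weight of a solution of random regular $k$-XORSAT is $n(1-\tilde a)/2+o(n)$ w.h.p.

If $h_1$ is symmetric, the three theorems also hold for the Gallager code itself, where all $J_a=1$. Indeed, since $\Gn\ne\emptyset$ w.h.p., the constraints are w.h.p.\ linearly independent. We may then write $J_a=\tau_{\partial a}$ with $\tau$ uniform, and the substitution $\sigma_i\mapsto\tau_i\sigma_i$, $h_i\mapsto\tau_ih_i$ removes the signs while preserving energies, overlaps and $P_n$. This is the model of \cite{Montanari} with unbiased fields. We do not treat the biased fields considered there.

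The proof has two parts. First, the plain moment method fails, because $\EJ Z_n$ is exponentially larger than $Z_n$; here and below $\EJ$ and $\EG$ average over $J$ only and $\Gamma$ only. We instead compute two moments against test functions of $J$ of small linear degree, a class that contains $e^{-P_n}$. This is in the spirit of small subgraph conditioning \cite{RW}, but the correction removed is exponentially large. The use of graph expansion to make a truncated polymer series converge for these codes is due to Macris and Vuffray \cite{MV}. Second, two moments do not determine a point process, so we perturb the fields in a reversible way, and this forces the gaps to be those of the REM. The idea of identifying an extremal process by such an invariance comes from \cite{Liggett,RA,BL,SZ}; the version we need is proved here.

\section*{The truncated partition function}

In this section we show that $P_n$ is a sum of local terms and we identify its limit.

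A constant is \emph{uniform} if it depends only on $\alpha_0$ and on the law of $h_1$. Other constants may depend on $d$ and $k$. We always take $k$ large in terms of the uniform constants, and then $n$ large. Since $\Sigma_1<\Sigma_2$ on $(0,\infty)$ and $\Lambda$ is continuous in $\alpha$, there are uniform $\theta<1$ and $c_0>0$ with
\begin{equation}\label{eq:c0}
\tanh(\Lambda B+1)\le\theta,\qquad \Sigma_1(\Lambda)+3c_0\le\alpha\log2\le\Sigma_2(\Lambda)-3c_0 .
\end{equation}
We work on the event, of probability tending to one, that
\begin{equation}\label{eq:typical}
\sum_i\ent\Bigl(\frac{1+\tanh^2(\Lambda h_i)}2\Bigr)\ge m\log2+2c_0n,\qquad \sum_ih_i^2\ge\frac n2\,\E h_1^2 .
\end{equation}
Put $\varepsilon:=\theta^{k/4}$. The argument rests on the separation of scales $\varepsilon n\ll D\ll n$ for large $k$.

We start with standard properties of the graph, going back to \cite{Gallager,SS}. We prove them in order to track the dependence on $k$. Let $\mathcal C:=\{\tau:\tau_{\partial a}=1\text{ for all }a\}$. Call $\tau\in\{-1,1\}^n$ \emph{balanced} if it has at least $\delta n$ coordinates of each sign.

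\begin{lemma}\label{lem:graph}
If $\delta>0$ is a sufficiently small uniform constant, the following event $\mathcal E_n$ holds w.h.p. For every set $U$ of at most $D$ constraints, at least $k|U|/2$ spins are joined to $U$ by exactly one edge; and every $\tau\in\mathcal C$ other than $\pm\bm1$ is balanced.
\end{lemma}

\begin{proof}
Let $|U|=j\le D$ and expose the $kj$ edges of $U$ one at a time. Each reaches a spin already seen with conditional probability at most $kj/n\le1/100$. If this happens at most $kj/4$ times, then $U$ has the stated property. So the first assertion fails with probability at most
\[
\sum_{j=1}^D\binom nj2^{kj}\Bigl(\frac{kj}n\Bigr)^{kj/4}\le\sum_{j=1}^D\Bigl[ek\,2^k\Bigl(\frac{kj}n\Bigr)^{k/4-1}\Bigr]^j.
\]
The bracket is at most $1/2$ and tends to $0$ for fixed $j$, so the sum tends to $0$. Since $dj/m=kj/n$, the same argument applies with spins and constraints exchanged. Thus, w.h.p., every nonempty set $V$ of at most $D$ spins is joined to some constraint by exactly one edge. Some other constraint is not joined to $V$ at all, because $dD<m$. Hence no $\tau\in\mathcal C$ has between $1$ and $D$ coordinates of one sign.

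Let $\tau$ have $pn$ negative coordinates. The constraint sockets matched to them form a uniform subset of density $p$. This is a Bernoulli$(p)$ subset conditioned on an event of probability at least $1/(dn+1)$. Therefore
\begin{equation}\label{eq:codeword}
\Pb(\tau\in\mathcal C)\le(dn+1)\,2^{-m}\bigl(1+(1-2p)^k\bigr)^m .
\end{equation}
If $D<pn<n-D$, then $|1-2p|^k\le e^{-1/50}$. There are at most $2e^{\ent(\delta)n}$ unbalanced $\tau$, so a union bound concludes the proof for small $\delta$.
\end{proof}

We fix such a $\delta$, with $2\delta<1-\theta$ and $\ent(\delta)\le c_0/4$, and we assume $\Gamma\in\mathcal E_n$ for the rest of the section.

For a function $f=\sum_A\hat f(A)J_A$ of the signs, set
\[
\|f\|:=\sum_Ae^{|A|}|\hat f(A)|,\qquad \|f\|_*:=\max_Ae^{-|A|}|\hat f(A)|.
\]
Then $\|f\|_*\le\max|f|\le\|f\|$ and $|\EJ[wf]|\le\|w\|\,\|f\|_*$. Also $\|wf\|\le\|w\|\,\|f\|$, so that $\|e^f\|\le e^{\|f\|}$.

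We need \eqref{eq:Pn} for one or two replicas and with a small tilt. Let $r\in\{1,2\}$ and $\lambda\in[0,\Lambda]$, and let $g=(g_i)_{i\le n}$ be complex functions on $\{-1,1\}^r$. For $\bm\sigma=(\sigma^1,\dots,\sigma^r)$ put
\[
\mathcal H_g(\bm\sigma):=\lambda\sum_{l\le r}H_n(\sigma^l)+\sum_ig_i(\sigma_i^1,\dots,\sigma^r_i).
\]
Let $\nu=\bigotimes_i\nu_i$ be the complex product measure proportional to $e^{\mathcal H_g}$, each factor having total mass one. There is a uniform $\varrho_0>0$ such that, if all $|g_i|\le\varrho_0$, then $\nu$ is well defined and every nonempty product of $\sigma^1_i,\dots,\sigma_i^r$ has $\nu_i$-mean of modulus at most $\theta$. We consider only such $g$.

For $\bm S=(S_1,\dots,S_r)$, call $\bigcup_lS_l$ the support, let $|\bm S|$ be its size, and set
\[
z(\bm S):=\prod_lJ_{S_l}\cdot\nu\Bigl[\prod_l\sigma^l_{\partial S_l}\Bigr].
\]
Let $\Xi_\nu$ be the sum of $z(\bm S)$ over those $\bm S$ whose support has components of size at most $D$. Let $\Xi_\nu^W$ be the part of this sum with support in a given set $W$. For $|W|\le D$ there is no truncation, and expanding $\prod_{a\in W}(1+J_a\sigma_{\partial a})$ gives
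\begin{equation}\label{eq:exact}
\Xi_\nu^W=2^{r|W|}\,\nu(\text{all replicas satisfy the constraints in }W).
\end{equation}

The weight $z$ factorizes over the components of the support. Thus $\Xi_\nu$ is the partition function of a gas of polymers. A polymer $\gamma$ is a tuple with nonempty connected support of size at most $D$, and two polymers are incompatible if their supports meet or are adjacent. By Lemma~\ref{lem:graph}, $|z(\gamma)|\le\theta^{k|\gamma|/2}$. A constraint has fewer than $k^2$ neighbors, so it lies in at most $(ek^2)^j$ connected sets of size $j$. Hence, for each $a$,
\begin{equation}\label{eq:KP}
\sum_{\gamma:\,a\in\operatorname{supp}\gamma}\theta^{k|\gamma|/2}e^{2|\gamma|}\le\sum_{j\ge1}(3e^3k^2\theta^{k/2})^j\le\varepsilon\le k^{-2}.
\end{equation}

We use the cluster expansion in the following form (\cite{KP}, \cite[Theorem~5.4]{FV}). Suppose that $|z|\le y$, and that for each $\gamma$ the sum of $y(\gamma')e^{|\gamma'|}$ over the $\gamma'$ incompatible with $\gamma$ is at most $|\gamma|$. Then the partition function of any family of polymers is the exponential of $\sum\varphi(\gamma_1,\dots,\gamma_j)z(\gamma_1)\cdots z(\gamma_j)$. The sum runs over tuples from the family with connected incompatibility graph, and the real coefficient $\varphi$ depends only on that graph. Moreover, the sum of $|\varphi|\,y(\gamma_1)\cdots y(\gamma_j)$ over the tuples containing a given $\gamma$ is at most $y(\gamma)e^{|\gamma|}$.

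By \eqref{eq:KP} this applies with $y(\gamma)=\theta^{k|\gamma|/2}e^{|\gamma|}$. Grouping the tuples by the union $U$ of their supports gives
\begin{equation}\label{eq:cluster}
\log\Xi^W_\nu=\sum_{U\subset W\text{ connected}}\phi_U,
\qquad
\sum_A|\hat\phi_U(A)|\le b_U,
\qquad
\sum_{U\ni a}b_Ue^{|U|}\le\varepsilon\quad\text{for every }a .
\end{equation}
Here $b_U$ depends only on $\Gamma$ and $r$. The term $\phi_U$ depends only on the signs in $U$ and on the $\nu_i$ of the spins joined to $U$, and it is analytic in $g$. In particular
\begin{equation}\label{eq:norm}
\|\log\Xi_\nu\|\le\varepsilon n,\qquad \|\Xi_\nu^{\pm1}\|\le e^{\varepsilon n}.
\end{equation}

Let $L_\nu:=\sum_{|\bm S|\le D}z(\bm S)$. By \eqref{eq:KP}, the terms of $\Xi_\nu$ satisfy
$\sum|z(\bm S)|e^{2|\bm S|}\le\prod_\gamma(1+|z(\gamma)|e^{2|\gamma|})\le e^{\varepsilon n}$. Therefore
\begin{equation}\label{eq:L}
|L_\nu|\le e^{\varepsilon n},\qquad|\Xi_\nu-L_\nu|\le e^{\varepsilon n-2D},\qquad |\Xi_{\nu^1}\Xi_{\nu^2}-L_{\nu^1\otimes\nu^2}|\le e^{2\varepsilon n-2D},
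\end{equation}
where $\nu^1,\nu^2$ are one-replica measures. Finally, set
\[
P^{(r)}(g):=\log\sum_{\bm\sigma}e^{\mathcal H_g(\bm\sigma)}-rm\log2+\log\Xi_\nu,
\]
where the sum is over all $\bm\sigma$ and its logarithm is taken site by site. For $r=1$ and $g_i(\sigma_i)=sh_i\sigma_i$ this is $P_n(\lambda+s)$. So $P_n$ is analytic on a uniform complex neighborhood of $[0,\Lambda]$.

Cauchy's estimates and \eqref{eq:typical} give, with uniform constants and for all $J$,
\begin{equation}\label{eq:derivs}
P_n''\ge cn\ \text{ on }[0,\Lambda],\qquad |P_n'|,\ |P_n''|,\ |P_n'''|\le Cn\ \text{ on a uniform neighborhood of }[0,\Lambda].
\end{equation}
By \eqref{eq:cluster}, flipping one sign changes $P_n$ and $P_n'$ by $O(1)$. The Efron--Stein inequality then gives
\begin{equation}\label{eq:ES}
\operatorname{Var}_JP_n(\lambda)+\operatorname{Var}_JP_n'(\lambda)=O(n),\qquad\lambda\in[0,\Lambda].
\end{equation}

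In the next lemma each field may carry a mark $\chi_i$, the pairs $(h_i,\chi_i)$ being i.i.d.\ and independent of $(\Gamma,J)$. We write $f_i:=f(h_i,\chi_i)$ for a bounded measurable real function $f$.

\begin{lemma}\label{lem:Bethe}
Equations \eqref{eq:cavity} have a unique solution with $|u|\le1/d$, and the following hold.
\begin{enumerate}
\item[(a)] $\Phi$ is analytic, and $P_n/n\to\Phi$ in probability, uniformly on $[0,\Lambda]$ and with all derivatives. Moreover $\Phi$ and $\Phi''$ are positive on $[0,\Lambda]$. The function $\Phi-\lambda\Phi'$ has a unique zero $\tl\in(0,\Lambda)$, which is bounded below by a uniform constant.
\item[(b)] Let $r=2$ and $p\in\{1,2\}$, and put $g_i=f_i\prod_{l\le p}\sigma_i^l$. Then $n^{-1}\frac{d}{ds}P^{(2)}(sg)|_{s=0}\to\E[f_1M_\lambda^p]$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
If all $|u_b|\le1/d$, then $|x|\le\theta$, and the updated $u$ is at most $2\theta^{k-1}\le1/d$ in modulus. The update is Lipschitz in the supremum norm, with constant $2kd\theta^{k-2}<1$. So the solution exists, is unique, and is the limit of the iterates started from $u=0$.

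(a) Let $r=1$ and $g=0$. If $U$ and the spins joined to it span a tree in $\Gamma$, then there are $1+(k-1)|U|$ such spins. The expected number of cycles of any fixed length in $\Gamma$ is bounded, and by \eqref{eq:cluster} the sets with $|U|>R$ contribute $O(nRe^{-R})$ to each sum below. Hence
\begin{equation}\label{eq:Euler}
\log\Xi_\nu=\sum_i\ \sum_{U\text{ joined to }i}\phi_U-(k-1)\sum_a\sum_{U\ni a}\phi_U+o_\Pb(n).
\end{equation}
Let $W$ be the set of constraints within $R$ steps of one that contains $i$, and let $W'$ be $W$ without the constraints containing $i$. By \eqref{eq:cluster}, the inner sum for $i$ equals $\log(\Xi_\nu^W/\Xi_\nu^{W'})+O(e^{-R})$. For all but $o_\Pb(n)$ spins, $W$ spans a tree. Using \eqref{eq:exact} and summing the spins from the leaves inward, we then get
\[
\Xi_\nu^W/\Xi_\nu^{W'}=\sum_{s=\pm1}\frac{e^{\lambda h_is}}{2\cosh\lambda h_i}\prod_{b=1}^d(1+s\tanh u_b),
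\]
where the $u_b$ are independent and are obtained from $0$ by $R+1$ iterations of \eqref{eq:cavity}. In the same way, the inner sum for $a$ is $\log(1+J_a\prod_{j\le k}x_j)+O(e^{-R})$, with the $x_j$ given by finitely many iterations. Given $\Gamma$, these are bounded functions of $(h,J)$ with bounded range of dependence, so their averages obey the law of large numbers. Letting $n\to\infty$ and then $R\to\infty$ in \eqref{eq:Euler}, we obtain $P_n(\lambda)/n\to\Phi(\lambda)$.

The functions $P_n/n$ are analytic and bounded on a fixed complex neighborhood of $[0,\Lambda]$. Vitali's theorem, applied along almost surely convergent subsequences, gives the analyticity of $\Phi$ and the stated convergence. Let
\begin{equation}\label{eq:Phi0}
\Phi_0(\lambda):=(1-\alpha)\log2+\E\log\cosh(\lambda h_1).
\end{equation}
By \eqref{eq:norm}, $\Phi-\Phi_0$ and its first two derivatives are at most a uniform multiple of $\varepsilon$. Both $\Phi_0$ and $\Phi_0''$ are uniformly positive on $[0,\Lambda]$. Moreover $\Phi_0-\lambda\Phi_0'=\Sigma_1-\alpha\log2$ equals $(1-\alpha)\log2$ at $0$ and is at most $-3c_0$ at $\Lambda$. Since $(\Phi-\lambda\Phi')'=-\lambda\Phi''$, the remaining claims follow.

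(b) The derivative is the sum over $i$ of the derivatives in the direction of $g_i$ alone. The $i$th one involves only the $\phi_U$ with $U$ joined to $i$. By \eqref{eq:cluster} and Cauchy's estimate, replacing $\Xi_\nu$ by $\Xi_\nu^W$ changes it by $O(e^{-R})$. By \eqref{eq:exact} it then becomes the mean of $g_i$ under two independent replicas of the system with constraints $W$. On a tree this mean is $f_i\tanh^p(\lambda h_i+\sum_bu_b)$. We conclude as in (a).
\end{proof}

Note that $\tl$ is the unique minimizer of $\Phi(\lambda)/\lambda$ on $(0,\Lambda]$, and that the minimum is $\tilde a>0$.

\section*{Two moments of the constrained system}

We now compare the true sums over $\Gn$ with their truncated versions. Put
\[
Z^{(1)}(g):=\sum_{\sigma\in\Gn}e^{\mathcal H_g(\sigma)},
\qquad
Z^{(2)}(g):=\sum_{\sigma^1,\sigma^2\in\Gn,\ \sigma^1\ne\pm\sigma^2}e^{\mathcal H_g(\sigma^1,\sigma^2)},
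\qquad \varrho:=\frac{10^{-4}}k .
\]

\begin{proposition}\label{prop:moments}
Fix $h$ satisfying \eqref{eq:typical}, $r\in\{1,2\}$, $\lambda\in[0,\Lambda]$, and $g$ with all $|g_i|\le\varrho$, none of them depending on $(\Gamma,J)$. For $n$ larger than a bound independent of these choices,
\[
\EG\Bigl[\bm1_{\mathcal E_n}\sup_{\|w\|\le e^{D/10}}\Bigl|\EJ\bigl[w\,Z^{(r)}(g)\,e^{-P^{(r)}(g)}\bigr]-\EJ w\Bigr|\Bigr]\le e^{-D/10}.
\]
If $r=2$ and $g_i=g^1_i(\sigma_i^1)+g_i^2(\sigma^2_i)$ with $|g_i^1|,|g_i^2|\le\varrho/2$, the same holds with $P^{(1)}(g^1)+P^{(1)}(g^2)$ in place of $P^{(2)}(g)$.
\end{proposition}

\begin{proof}
Let $Q_\nu$ be $2^{rm}$ times the $\nu$-measure of the set summed over in $Z^{(r)}$. Then $Z^{(r)}e^{-P^{(r)}}=Q_\nu/\Xi_\nu$, and in the last case of the statement the denominator becomes $\Xi_{\nu^1}\Xi_{\nu^2}$. By \eqref{eq:norm} and \eqref{eq:L}, it suffices to prove
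\begin{equation}\label{eq:goal}
\EG\bigl[\bm1_{\mathcal E_n}\|Q_\nu-L_\nu\|_*\bigr]\le e^{-D/3}.
\end{equation}
For $r=1$ we have $\hat Q_\nu(A)=\nu[\sigma_{\partial A}]$. This equals $\hat L_\nu(A)$ if $|A|\le D$, and it always has modulus at most one. So $\|Q_\nu-L_\nu\|_*\le e^{-D}$.

Let $r=2$, and let $\mu$ be the measure $\nu$ at $g=0$. The choice of $\varrho$ gives the pointwise bound $|\nu|\le e^{3\varrho n}\mu\le e^{D/20}\mu$. Call a quantity \emph{negligible} if its modulus, multiplied by $\bm1_{\mathcal E_n}$, has $\EG$-mean at most $e^{-cn}$ with a uniform $c>0$. For large $k$, this property survives multiplication by $e^D$ and summation over all sets $A$ with $|A|\le D$.

Write $\tau:=\sigma^1\sigma^2$ for the coordinatewise product, and let $\pi$ be its law under $\mu$. It is a product law with means $\tanh^2(\lambda h_i)\le\theta^2$. By \eqref{eq:typical}, its entropy is at least $m\log2+2c_0n$. Let
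\[
\mathcal R:=\bigl\{\tau\text{ balanced}:\ \pi(\tau)\le2^{-m}e^{-c_0n}\bigr\}.
\]
Hoeffding's inequality gives $\pi(\mathcal R^c)\le e^{-c_1n}$ with a uniform $c_1>0$.

\smallskip\noindent\emph{Step 1: pairs with $\tau\notin\mathcal R$.} We have $\EJ[4^m\1{\sigma^1,\sigma^2\in\Gn}]=2^m\1{\tau\in\mathcal C}$. On $\mathcal E_n$ only balanced $\tau$ contribute to $Q_\nu$. By \eqref{eq:codeword}, the contribution of $\tau\notin\mathcal R$ to any Fourier coefficient has mean modulus on $\mathcal E_n$ at most
\[
e^{D/20}e^{-c_1n}(dn+1)\bigl(1+(1-2\delta)^k\bigr)^m,
\]
so it is negligible. Now fix $A$ with $|A|\le D/2$. Expanding both indicators, we find that up to a negligible term
\begin{equation}\label{eq:Fourier}
\hat Q_\nu(A)=\sum_S\nu\bigl[\sigma^1_{\partial A}\,\tau_{\partial S}\,\1{\tau\in\mathcal R}\bigr].
\end{equation}
Here $S$ runs over all sets of constraints, and it corresponds to $(S_1,S_2)=(A\triangle S,S)$.

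\smallskip\noindent\emph{Step 2: very small and very large $S$.} If $|S|>D/2$, then $p:=|S|/m\ge1/(200d)$. Since $d$ is odd, $(1-2p)^d\le e^{-1/100}$. The spin sockets matched to $S$ form a uniform subset of density $p$. As in \eqref{eq:codeword},
\begin{equation}\label{eq:boundary}
\EG\,\theta^{|\partial S|}\le(dn+1)\Bigl(1-(1-\theta)\frac{1-(1-2p)^d}2\Bigr)^n\le e^{-c_2n},
\end{equation}
with a uniform $c_2>0$. Choose a uniform $\delta_1\in(0,1/4)$ with $\ent(\delta_1)\le\min(c_1,c_2)/2$. Call $S$ \emph{extreme} if $\min(|S|,m-|S|)\le\delta_1m$. There are at most $2e^{\ent(\delta_1)n}$ extreme sets, so deleting the indicator from their terms in \eqref{eq:Fourier} causes a negligible error.

The sets with $|A\cup S|\le D$ are extreme, and their terms now add up to $\hat L_\nu(A)$. Any other extreme $S$ has $|S|>D/2$, and its term has modulus at most $\theta^{|\partial S|}$. By \eqref{eq:boundary}, the total of these terms is negligible.

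\smallskip\noindent\emph{Step 3: the remaining $S$.} Let $V$ be the sum of the non-extreme terms in \eqref{eq:Fourier}. It is small because of cancellations, which we detect with a second moment over $\Gamma$:
\begin{equation}\label{eq:V2}
\EG|V|^2\le e^{D/10}\sum_{S,S'}\ \sum_{\tau,\tau'\in\mathcal R}\pi(\tau)\pi(\tau')\max_{\sigma}\bigl|\EG[\sigma_{\partial A}\,\tau_{\partial S}\,\tau'_{\partial S'}]\bigr|,
\end{equation}
where $S$ and $S'$ are non-extreme. Choose a uniform $0<\delta_2\le\min(\delta,\delta_1)/4$ with $\ent(3\delta_2)\le c_0/4$. Divide the constraints outside $A$ into four classes according to the label $(\1{a\in S},\1{a\in S'})$. Call a class \emph{large} if it has at least $\delta_2m$ elements. Since $S$ is not extreme, there is a large class inside $S$ and another one outside $S$.

Suppose first that the labels of two large classes differ by $(e,e')\ne(0,0)$ modulo $2$, and that $\psi:=\tau^e(\tau')^{e'}$ is balanced. Fix $\lfloor\delta_2km\rfloor$ disjoint pairs of constraint sockets, each with one socket in either class. If such a pair is matched to the spins $i$ and $j$, then exchanging the two partners multiplies $\sigma_{\partial A}\tau_{\partial S}\tau'_{\partial S'}$ by $\psi_i\psi_j$. Exchanging at the first pair with $\psi_i\ne\psi_j$ is thus a sign-reversing involution on the matchings that have such a pair.

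Hence the expectation in \eqref{eq:V2} is bounded by the probability that $\psi_i=\psi_j$ for every pair. Expose the sockets of these pairs in turn. At each stage, at least $(\delta-2\delta_2)km\ge\delta km/2$ free spin sockets carry each value of $\psi$. So the probability is at most $(1-\delta/2)^{\lfloor\delta_2km\rfloor}$, which is less than $8^{-m}$ for large $k$. All these terms together contribute at most $2^{-m}$ to the sum in \eqref{eq:V2}.

Now suppose that there are no two such classes. Since $\tau$ and $\tau'$ are balanced, no two large classes have labels that differ in exactly one coordinate. So there are exactly two large classes, their labels are opposite, and $\tau\tau'$ is unbalanced. In particular, $S'$ differs from $S$ or from its complement in at most $3\delta_2m$ elements. There are at most $2^{m+1}e^{c_0n/4}$ such pairs $(S,S')$. For each $\tau$, the set of $\tau'\in\mathcal R$ with $\tau\tau'$ unbalanced has $\pi$-measure at most $2e^{c_0n/4}\,2^{-m}e^{-c_0n}$. These terms therefore contribute at most $4e^{-c_0n/2}$, and $V$ is negligible.

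\smallskip\noindent\emph{Step 4: conclusion.} We have shown that $\max_{|A|\le D/2}|\hat Q_\nu(A)-\hat L_\nu(A)|$ is negligible. For every $A$ we also have $|\hat L_\nu(A)|\le e^{\varepsilon n}$ and $|\hat Q_\nu(A)|\le e^{D/20}\hat Q_\mu(\emptyset)$. By the case $g=0$, $A=\emptyset$ of what was just proved, $\EG[\bm1_{\mathcal E_n}\hat Q_\mu(\emptyset)]\le2e^{\varepsilon n}$. So the sets with $|A|>D/2$ contribute at most $3e^{-D/2+D/20+\varepsilon n}$ to the left-hand side of \eqref{eq:goal}. This proves \eqref{eq:goal}.
\end{proof}

\section*{The conditional density of levels}

We use Proposition~\ref{prop:moments} to count the levels at bounded distance from the top. Condition \eqref{eq:AC} is not needed in this section.

Let $\lambda_n\in[0,\Lambda]\cap n^{-1}\mathbb Z$ minimize $|\EJ[P_n(\lambda)-\lambda P_n'(\lambda)]|$. It depends only on $(\Gamma,h)$. By Lemma~\ref{lem:Bethe} and \eqref{eq:derivs}, $\lambda_n\to\tl$ in probability, and the minimum is $O(1)$ w.h.p. Let $F_n(\lambda)$ be the function minimized in \eqref{eq:An}, and put
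\[
X_n(\sigma):=H_n(\sigma)-F_n(\lambda_n),\qquad Y_n:=\frac{F_n(\lambda_n)-P_n'(\lambda_n)}{\sqrt{nv}} .
\]
By \eqref{eq:ES}, $Y_n$ is tight. We have $F_n'=(P_n'-F_n)/\lambda$ and $F_n''=(P_n''-2F_n')/\lambda$. The minimizer of $F_n$ also tends to $\tl$ in probability, so $F_n''=(1+o_\Pb(1))nv/\tl$ between it and $\lambda_n$. Since $F_n'(\lambda_n)=-\sqrt{nv}\,Y_n/\lambda_n$, Taylor's formula gives
\begin{equation}\label{eq:shift}
A_n=F_n(\lambda_n)-\frac{Y_n^2}{2\tl}+o_\Pb(1),\qquad \frac{A_n}n\to\tilde a\ \text{ in probability}.
\end{equation}

Let $s_0:=\varrho/(2B)$. Fix a strictly positive Schwartz function $\kappa$ of integral one, with $\kappa(x)=\frac1{2\pi}\int_{-s_0}^{s_0}\hat\kappa(s)e^{\ii sx}ds$. One is obtained by convolving a Gaussian with the squared modulus of a Schwartz function whose Fourier transform has small support. Define the weighted count
\[
\mathcal N_n(y):=\sum_{\sigma\in\Gn}e^{\lambda_nX_n(\sigma)}\kappa\bigl(X_n(\sigma)-y\bigr).
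\]

\begin{proposition}\label{prop:kernel}
\leavevmode
\begin{enumerate}
\item[(a)] There is a constant $C$ such that, w.h.p.\ over $(\Gamma,h)$, for all $y\in\R$,
\[
\EJ\sum_{\sigma\in\Gn}e^{\lambda_nX_n(\sigma)}\1{y\le X_n(\sigma)\le y+1}\le C .
\]
\item[(b)] $\mathcal N_n(-T)-e^{-Y_n^2/2}\to0$ in probability, as $n\to\infty$ and then $T\to\infty$.
\item[(c)] For each $j$, $\sigma^{(j)}$ exists w.h.p.\ and $X_n(\sigma^{(j)})$ is tight. For each $T$, the number of $\sigma\in\Gn$ with $X_n(\sigma)\ge-T$ is tight.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\Gamma\in\mathcal E_n$ and $\lambda_n\ge\tl/2\ge s_0$. Since $e^{\lambda_nX_n}=\sqrt{2\pi nv}\,e^{\lambda_nH_n-P_n(\lambda_n)}$, Fourier inversion gives
\begin{equation}\label{eq:inversion}
\mathcal N_n(y)=\int_{-s_0}^{s_0}w_{s,y}\,Z_n(\lambda_n+\ii s)\,e^{-P_n(\lambda_n+\ii s)}\,ds,
\end{equation}
where
\[
w_{s,y}:=\sqrt{\frac{nv}{2\pi}}\,\hat\kappa(s)\exp\Bigl(P_n(\lambda_n+\ii s)-P_n(\lambda_n)-\ii s\bigl(F_n(\lambda_n)+y\bigr)\Bigr).
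\]
Define the kernel $K_n(y):=\int_{-s_0}^{s_0}w_{s,y}\,ds$, which is real. As $s_0$ is small, \eqref{eq:derivs} gives $|w_{s,y}|\le C\sqrt n\,e^{-cns^2}$ for all $J$ and $y$. Hence $|K_n(y)|\le C$. Substituting $s=t/\sqrt{nv}$ and using $P_n''(\lambda_n)/n\to v$, we get for fixed $y$
\begin{equation}\label{eq:K}
K_n(y)=\frac1{\sqrt{2\pi}}\int_\R e^{-t^2/2-\ii tY_n}dt+o_\Pb(1)=e^{-Y_n^2/2}+o_\Pb(1).
\end{equation}

In the exponent of $w_{s,y}$, the terms that come from $\log\Xi$ have norm at most $3\varepsilon n$, by \eqref{eq:norm}. The other terms do not depend on $J$, and their sum has nonpositive real part. Thus $\|w_{s,y}\|\le C\sqrt n\,e^{3\varepsilon n}$. So $w_{s,y}$, $K_n(y)w_{s,y}$ and $w_{s,y}w_{s',y}$ all have norm at most $e^{D/10}$.

Let $\mathcal N_n^{(2)}(y)$ be the part of the double sum $\mathcal N_n(y)^2$ with $\sigma^1\ne\pm\sigma^2$. It is given by the two-replica analog of \eqref{eq:inversion}, with weight $w_{s,y}w_{s',y}$. Apply Proposition~\ref{prop:moments} with $g_i=\ii sh_i\sigma_i$ and with $g_i=\ii h_i(s\sigma^1_i+s'\sigma_i^2)$. Integrate its bound over $s$ and $s'$, sum it over the $O(n)$ possible values of $\lambda_n$, and use Markov's inequality. We find that, w.h.p.\ over $(\Gamma,h)$ and uniformly in $y$,
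\begin{equation}\label{eq:three}
\EJ\mathcal N_n=\EJ K_n+o(1),\qquad \EJ[K_n\mathcal N_n]=\EJ K_n^2+o(1),\qquad \EJ\mathcal N_n^{(2)}=\EJ K_n^2+o(1).
\end{equation}
The first relation proves (a), because $\kappa$ is bounded below on $[0,1]$.

Take $y=-T$, and let $\mathcal N'$ be the part of $\mathcal N_n(-T)$ with $-2T\le X_n\le0$. By (a) and the decay of $\kappa$, $\EJ[\mathcal N_n-\mathcal N']\to0$ as $T\to\infty$, uniformly in $n$. Each term of $\mathcal N'$ is at most
\[
e_T:=\sup_{x\le0}e^{\tl x/2}\kappa(x+T),
\]
and $e_T\to0$. Hence $(\mathcal N')^2\le\mathcal N_n^{(2)}+2e_T\mathcal N_n$, and \eqref{eq:three} yields
\[
\EJ(\mathcal N'-K_n)^2\le2e_T\,\EJ\mathcal N_n+2C\,\EJ[\mathcal N_n-\mathcal N']+o(1).
\]
Together with \eqref{eq:K}, this proves (b), both for $\mathcal N_n(-T)$ and for $\mathcal N'$.

There are at least $\mathcal N'/e_T$ levels in $[-2T,0]$. Since $Y_n$ is tight, $\sigma^{(j)}$ exists w.h.p.\ and $X_n(\sigma^{(j)})$ is bounded below in probability. On the other hand, by (a), the $\EJ$-mean number of levels with $X_n\ge y$ is at most $C'e^{-\lambda_ny}$. This proves (c).
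\end{proof}

By \eqref{eq:shift} and part (c), $H_n(\sigma^{(j)})-A_n$ is tight and $H_n(\sigma^{(j)})/n\to\tilde a$ for each $j$. We next show that the leading configurations have the first two empirical moments of independent samples from the cavity solution. Write $M:=M_{\tl}$.

\begin{lemma}\label{lem:overlap}
Let $f_i$ be as in Lemma~\ref{lem:Bethe}. For fixed $j\ne l$, in probability,
\[
\frac1n\sum_if_i\sigma_i^{(j)}\to\E[f_1M],\qquad\frac1n\sum_if_i\sigma^{(j)}_i\sigma_i^{(l)}\to\E[f_1M^2].
\]
\end{lemma}

\begin{proof}
Take $\lambda=\tl$, let $g$ and $p$ be as in Lemma~\ref{lem:Bethe}(b), and let $s$ be a small real number. Proposition~\ref{prop:moments} with $w=1$ and Markov's inequality show that $Z^{(2)}(sg)\le ne^{P^{(2)}(sg)}$ w.h.p. By \eqref{eq:norm} and \eqref{eq:L}, $P^{(2)}(0)=2P_n(\tl)+o(1)=2n\tl\tilde a+o_\Pb(n)$. Lemma~\ref{lem:Bethe}(b) and Cauchy's estimate then give
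\[
n^{-1}P^{(2)}(sg)\le2\tl\tilde a+s\,\E[f_1M^p]+Cs^2+o_\Pb(1).
\]
Both $\sigma^{(j)}$ and $\sigma^{(l)}$ have energy $n\tilde a+o_\Pb(n)$. Since $\tilde a>0$, they are w.h.p.\ not opposite, so the pair contributes a term to $Z^{(2)}(sg)$. Keeping only this term, we get
\[
s\Bigl(\frac1n\sum_ig_i(\sigma_i^{(j)},\sigma_i^{(l)})-\E[f_1M^p]\Bigr)\le Cs^2+o_\Pb(1).
\]
It remains to let $s\to0$ from both sides.
\end{proof}

\section*{REM universality of the extreme levels}

We now assume \eqref{eq:AC} and prove Theorem~\ref{thm:REM}. By Proposition~\ref{prop:kernel}(c), every subsequence has a further subsequence along which
\[
\bigl(Y_n,(X_n(\sigma^{(j)}))_{j\ge1}\bigr)\xrightarrow{d}\bigl(Y,(\xi_j)_{j\ge1}\bigr),
\qquad \xi_1\ge\xi_2\ge\cdots,\quad\xi_j\to-\infty\ \text{ a.s.}
\]
By \eqref{eq:shift}, it suffices to show that the points $\xi_j+Y^2/(2\tl)$ form a Poisson process with intensity $e^{-\tl x}dx$. We first determine the gaps of $\xi$, and then its position.

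\smallskip\noindent\emph{A reversible perturbation.} Let $[h_0-\ell,h_0+\ell]$ be the interval in \eqref{eq:AC}. We can attach marks $\chi_i\in\{0,1\}$ to the fields, with $\Pb(\chi_i=1)>0$, so that $\zeta_i:=(h_i-h_0)/\ell$ is uniform on $[-1,1]$ given $\chi_i=1$. Put $\zeta_i:=0$ when $\chi_i=0$, and define
\[
\varsigma:=\frac{\ell^2}2\E\bigl[\chi_1(1-\zeta_1^2)(1-M^2)\bigr]>0,
\qquad
\varsigma':=\frac{\ell^2}{2\varsigma}\E\bigl[\chi_1(1-\zeta_1^2)M^2\bigr].
\]
In $M=\tanh(\tl h_1+\sum_bu_b)$, the $u_b$ are independent of $(h_1,\chi_1)$. Integration by parts in $\zeta_1$ therefore gives
\begin{equation}\label{eq:ibp}
\ell\,\E[\chi_1\zeta_1M]=\frac\ell2\,\E\bigl[\chi_1(1-\zeta_1^2)\,\partial_{\zeta_1}M\bigr]=\tl\varsigma .
\end{equation}

Fix $t>0$, put $\omega:=\sqrt{t/(\varsigma n)}$, and let $\Theta_i$ be independent uniform angles. If $\chi_i=0$, set $h_i':=h_i$. If $\chi_i=1$, set
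\[
h_i':=h_0+\ell\zeta_i',\qquad \zeta_i':=\zeta_i\cos\omega+\sqrt{1-\zeta_i^2}\,\sin\omega\cos\Theta_i .
\]
The height of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$. Thus $\zeta_i$ and $\zeta_i'$ are the heights of a uniform pair of points at angle $\omega$. It follows that $(h,h')$ and $(h',h)$ have the same law, and they are independent of $\Gn$.

Let $\Delta_n(\sigma):=\sum_i(h_i'-h_i)\sigma_i$. Given $(\Gamma,J,h,\chi)$, this is a sum of independent terms of size $O(n^{-1/2})$. Its conditional mean and covariance are
\[
-\ell(1-\cos\omega)\sum_i\chi_i\zeta_i\sigma_i,
\qquad
\frac{\ell^2\sin^2\omega}2\sum_i\chi_i(1-\zeta_i^2)\sigma_i\sigma_i' .
\]
We apply Lemma~\ref{lem:overlap}, identity \eqref{eq:ibp} and the Lindeberg theorem. Jointly with the convergence above, $(\Delta_n(\sigma^{(j)}))_{j\ge1}$ converges to
\begin{equation}\label{eq:Delta}
\Delta_j:=-\frac{\tl t}2+\sqrt{\varsigma't}\,N_0+\sqrt t\,N_j,
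\end{equation}
where $N_0,N_1,\dots$ are independent standard Gaussians, independent of $(Y,\xi)$.

\smallskip\noindent\emph{The gaps.} Fix an integer $R\ge1$. Let $p^n_1,\dots,p^n_{R+1}$ be the ranks, for the fields $h$, of the $R+1$ leading configurations for the fields $h'$. Exchanging $h$ and $h'$ shows two things. The gaps between the new leading energies have the same law as the old gaps, and $\Delta_n(\sigma^{(p^n_j)})$ has the same law as $-\Delta_n(\sigma^{(j)})$. In particular $\Delta_n(\sigma^{(p^n_j)})$ is tight. Moreover
\[
X_n(\sigma^{(p^n_j)})\ge\min_{l\le R+1}\bigl(X_n(\sigma^{(l)})+\Delta_n(\sigma^{(l)})\bigr)-\Delta_n(\sigma^{(p^n_j)}).
\]
The right-hand side is tight, so the ranks $p_j^n$ are tight by Proposition~\ref{prop:kernel}(c).

We may therefore pass to a further subsequence along which the ranks converge jointly with everything else. Their limits $p_1,\dots,p_{R+1}$ are the indices of the $R+1$ largest of the numbers
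\[
y_j:=\xi_j+\sqrt t\,N_j,\qquad j\ge1,
\]
which are almost surely distinct. In the limit the two symmetries read
\begin{equation}\label{eq:sym}
(y_{p_j}-y_{p_{R+1}})_{j\le R}\overset d=(\xi_j-\xi_{R+1})_{j\le R},
\qquad
\Delta_{p_j}\overset d=-\Delta_j .
\end{equation}
They hold for every $t$, and the law of $\xi$ does not depend on $t$.

Now let $t\to\infty$. The second identity gives $\Delta_{p_j}/t\to\tl/2$ in probability. By \eqref{eq:Delta}, this means $N_{p_j}/\sqrt t\to\tl$. Condition on $\xi$, on the unordered set $I:=\{p_1,\dots,p_R\}$ and on $(N_l)_{l\notin I}$. These data determine $y_{p_{R+1}}$. Given them, the $N_j$ with $j\in I$ are independent standard Gaussians conditioned to exceed
\[
\vartheta_j:=(y_{p_{R+1}}-\xi_j)/\sqrt t .
\]
By the first identity in \eqref{eq:sym}, the differences $\sqrt t\,(N_j-\vartheta_j)=y_j-y_{p_{R+1}}$, $j\in I$, are tight. Hence $\vartheta_j/\sqrt t\to\tl$ in probability for $j\in I$. The Gaussian tail asymptotics now show that the conditional probability of $y_j-y_{p_{R+1}}>x$ is
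\[
\frac{\int_{\vartheta_j+x/\sqrt t}^\infty e^{-s^2/2}ds}{\int_{\vartheta_j}^\infty e^{-s^2/2}ds}\longrightarrow e^{-\tl x}\quad\text{in probability},\qquad x\ge0 .
\]
By \eqref{eq:sym}, the vector $(\xi_j-\xi_{R+1})_{j\le R}$ is thus distributed as $R$ ranked independent exponential variables of rate $\tl$. The same is true of the Poisson process with intensity $e^{-\tl x}dx$. As $R$ is arbitrary, the two processes have the same law of gaps.

\smallskip\noindent\emph{The position.} By the law of large numbers, the ranked Poisson points satisfy $\eta_j+\tl^{-1}\log(\tl j)\to0$ almost surely. They are therefore a measurable function of their gaps. Consequently
\[
\xi_*:=\lim_{j\to\infty}\bigl(\xi_j+\tl^{-1}\log(\tl j)\bigr)
\]
exists almost surely, and $(\xi_j-\xi_*)_{j\ge1}$ is a Poisson process with intensity $e^{-\tl x}dx$. It remains to show that $\xi_*=-Y^2/(2\tl)$.

Proposition~\ref{prop:kernel}(a) and the decay of $\kappa$ control the tails of the sum $\mathcal N_n(-T)$. So this sum converges in distribution, jointly with $Y_n$, to
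\[
\sum_je^{\tl\xi_j}\kappa(\xi_j+T)=\int_\R e^{\tl x}\,\#\{j:\xi_j\ge x\}\,(\tl\kappa+\kappa')(x+T)\,dx .
\]
Almost surely, the function $e^{\tl x}\#\{j:\xi_j\ge x\}$ is bounded and tends to $e^{\tl\xi_*}/\tl$ as $x\to-\infty$. Hence the integral tends to $e^{\tl\xi_*}$ as $T\to\infty$. By Proposition~\ref{prop:kernel}(b), it also tends to $e^{-Y^2/2}$ in probability. Thus $\xi_*=-Y^2/(2\tl)$, and Theorem~\ref{thm:REM} is proved. \qed

\section*{A frozen 1RSB structure for the Gibbs measure}

We turn to Theorem~\ref{thm:PD}. Let $\beta>\tl$. The point to check is that the levels far below the top carry little weight. By Proposition~\ref{prop:kernel}(a), w.h.p.\ over $(\Gamma,h)$ and for all integers $T\ge0$,
\[
\EJ\sum_{\sigma\in\Gn}e^{\beta X_n(\sigma)}\1{X_n(\sigma)\le-T}\le C\sum_{j\ge T}e^{-(\beta-\tl)j/2}.
\]
The number of levels above $-T$ is tight. Hence $\sum_{j>R}e^{\beta X_n(\sigma^{(j)})}\to0$ in probability, as $n\to\infty$ and then $R\to\infty$. Since $X_n(\sigma^{(1)})$ is tight, in the same limit
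\begin{equation}\label{eq:tail}
\sum_{j>R}G_n(\sigma^{(j)})\to0\quad\text{in probability}.
\end{equation}

For fixed $R$, the first $R$ weights, normalized to have sum one, are a continuous function of the first $R$ centered levels. Their $\ell^1$ distance from the full sequence of weights is twice the sum in \eqref{eq:tail}. Also $\sum_je^{\beta\eta_j}<\infty$ almost surely. Theorem~\ref{thm:REM} therefore gives
\[
\bigl(G_n(\sigma^{(j)})\bigr)_{j\ge1}\xrightarrow{d}\Bigl(\frac{e^{\beta\eta_j}}{\sum_le^{\beta\eta_l}}\Bigr)_{j\ge1}\qquad\text{in }\ell^1 .
\]
The points $e^{\beta\eta_j}$ form a Poisson process on $(0,\infty)$ with intensity proportional to $x^{-1-\tl/\beta}dx$. The normalized points of such a process have law $\mathrm{PD}(\tl/\beta,0)$, and the sum of their squares has mean $1-\tl/\beta$ \cite{PY}.

Lemma~\ref{lem:overlap} with $f=1$ shows that two distinct leading configurations have overlap $q+o_\Pb(1)$. By \eqref{eq:tail}, two Gibbs samples therefore either coincide, which has limiting probability $1-\tl/\beta$, or have overlap $q+o_\Pb(1)$. This proves Theorem~\ref{thm:PD}. \qed

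The limit is a one-level Ruelle cascade whose pure states are single configurations. This is what is meant by a frozen $1$RSB phase.

\section*{Free energy}

We prove Theorem~\ref{thm:F}, without using \eqref{eq:AC}. The assertions on the maximum were obtained after Proposition~\ref{prop:kernel}.

Let $\beta\ge\tl$. Proposition~\ref{prop:moments} and Markov's inequality give $Z_n(\tl)\le ne^{P_n(\tl)}$ w.h.p., and then
\[
\beta\max_{\Gn}H_n\le\log Z_n(\beta)\le\frac\beta{\tl}\log Z_n(\tl)\le\frac\beta{\tl}\bigl(P_n(\tl)+\log n\bigr).
\]
Both ends are $n\beta\tilde a+o_\Pb(n)$.

Let $0<\beta<\tl$ and put $p_\sigma:=e^{\beta H_n(\sigma)-P_n(\beta)}$ for $\sigma\in\Gn$. The following estimates hold w.h.p.\ over $(\Gamma,h)$. Proposition~\ref{prop:moments} gives
\begin{equation}\label{eq:p}
\EJ\sum_\sigma p_\sigma=1+o(1),\qquad \EJ\sum_{\sigma\ne\pm\sigma'}p_\sigma p_{\sigma'}=1+o(1).
\end{equation}
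We claim that
\begin{equation}\label{eq:bigp}
\EJ\sum_\sigma p_\sigma\1{p_\sigma>1/n}=o(1).
\end{equation}
Let $b:=\tl/\beta>1$ and $V_n:=P_n(\tl)-bP_n(\beta)$. Since $\Phi(\tl)/\tl<\Phi(\beta)/\beta$, we have $\EJ V_n\le-2cn$ for some $c>0$. On the event $V_n\le-cn$, the sum in \eqref{eq:bigp} is at most
\[
n^{b-1}\sum_\sigma p_\sigma^b\le n^{b-1}e^{-cn}Z_n(\tl)e^{-P_n(\tl)},
\]
whose mean tends to zero. The indicator of the complementary event is at most $w:=(V_n-\EJ V_n)^2/(cn)^2$. We have $\|w\|=O(1)$ by \eqref{eq:norm}, and $\EJ w=O(1/n)$ by \eqref{eq:ES}. Proposition~\ref{prop:moments} thus gives $\EJ[w\sum_\sigma p_\sigma]=o(1)$, which proves \eqref{eq:bigp}.

By \eqref{eq:p} and \eqref{eq:bigp}, the sum $\sum_\sigma p_\sigma\1{p_\sigma\le1/n}$ has mean $1+o(1)$ and second moment at most $1+o(1)$. Hence $Z_n(\beta)e^{-P_n(\beta)}\to1$ in probability, and Lemma~\ref{lem:Bethe} gives the limit $\Phi(\beta)$.

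It remains to compare with the independent thinning of density $2^{-m}$. Its maximal energy per spin is $\min_{\lambda>0}\Phi_0(\lambda)/\lambda$, with $\Phi_0$ as in \eqref{eq:Phi0}; compare \cite{CF2}. By \eqref{eq:c0}, this minimum is attained in $(0,\Lambda)$. So it suffices to show that $\Phi<\Phi_0$ on $(0,\Lambda]$.

Take $r=1$ and $g=0$, and add the constraints one at a time. Adding $a$ to $W$ multiplies $\Xi_\nu^W$ by $1+J_ay$, where $y$ does not depend on $J_a$. This factor is positive for both signs, by \eqref{eq:cluster}. Its logarithm has mean $\frac12\log(1-y^2)\le-y^2/2$ over $J_a$. We may begin with at least $m/k^2$ pairwise nonadjacent constraints, for which $y=\prod_{i\in\partial a}\tanh(\lambda h_i)$. Averaging over $J$ and $h$ and letting $n\to\infty$, we obtain
\[
\Phi(\lambda)\le\Phi_0(\lambda)-\frac{\alpha}{2k^2}\bigl(\E\tanh^2(\lambda h_1)\bigr)^k .
\]
This completes the proof of Theorem~\ref{thm:F}. \qed

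\section*{Conclusion}

For the linear random Hamiltonian, REM universality does not require one independent random variable per configuration. A linear number of parity constraints of large fixed size produces a freezing transition and, when the fields satisfy \eqref{eq:AC}, Poisson extreme levels and Poisson--Dirichlet weights. The correlations created by the constraints change the free energy and the maximal energy at order $n$. At the top of the spectrum they act only through the centering and through the parameter $\tl$, both of which are computed from local information. Small degrees, unbounded fields and the Gallager code in a biased field are not covered by our proof.

\end{document}
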